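# Optimal Multi-resolution Quantization by Sorting Two Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract–** Dumitrescu and Wu showed that, for any monotone distortion measure, an optimal $r$-stage fixed-rate scalar quantizer with convex codecells can be designed in $O(rN^2)$ time and $O(N^2\log N)$ bits of space. Here $N$ is the size of the source alphabet, a number is counted as $O(\log N)$ bits, and the cell distortions are tabulated beforehand at cost $O(MN)$ for $M$ possible codewords. We give a short, self-contained proof of this theorem. Given two quantizers, we sort each pair of corresponding cell boundaries and each pair of corresponding codewords. This cannot increase the total distortion, because it only replaces codewords by nearer ones. That observation justifies both the design algorithm and its preprocessing, and no Monge inequality for optimal distortions has to be proved or quoted. We also recover the accompanying results on exponential sources and on layered paths with Monge weights.

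**Key words:** *Quantization, multi-resolution signal representation, dynamic programming, exchange argument.*

## 1 Introduction

A multi-resolution quantizer describes a number by a bit string, every prefix of which can be decoded. Let the source take the values $\mathcal A=\{x_1<\dots<x_N\}\subset\mathbf R$ with probabilities $p_1,\dots,p_N>0$. Codewords come from a sorted set $\mathcal B$ of $M$ reals that contains $\mathcal A$. Fix an integer $r$ with $1\le r\le\log_2N$. We write $|u|$ for the length of a binary word $u$, and $\varepsilon$ for the empty word.

**Definition 1.** A *multi-resolution quantizer* (MRQ) of $r$ stages assigns a codecell $C_u\subseteq\mathcal A$ and a codeword $y_u\in\mathcal B$ to each binary word $u$ with $|u|\le r$. Here $C_\varepsilon=\mathcal A$, and $C_u$ is the disjoint union of $C_{u0}$ and $C_{u1}$ for $|u|<r$. A codecell is *convex* if it is empty or consists of consecutive symbols.

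**Definition 2.** A distortion measure $d:\mathbf R^2\to[0,\infty)$ is *monotone* if $d(x,y)\le d(x,y')$ whenever $x\le y\le y'$ or $y'\le y\le x$.

As in [3], we require convex codecells throughout. This is a restriction, since an unconstrained optimum can have non-convex cells [4]. Wu and Dumitrescu [13] found the best convex design in $O(rN^3)$ time by dynamic programming. Dumitrescu and Wu [3] lowered the time to $O(rN^2)$ for monotone $d$, by showing that the optimal split of a cell moves to the right when the ends of the cell do.

Their argument follows the quadrangle-inequality method of Yao [15] and has five parts:

1. The optimal distortion of a cell has the Monge property. This is taken from Wu and Zhang [14].
2. The Monge property is preserved by min-plus products.
3. By induction, every table of the dynamic program has the property.
4. The property forces the optimal splits to be monotone.
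5. For the preprocessing, the optimal codeword of a cell is monotone too. This is again taken from [14].

We replace all five by one exchange between two whole quantizers, Lemma 1, and its immediate consequence, Proposition 2. The point is to keep the codewords as variables next to the cell boundaries, rather than minimize over them first. The inequality needed for the exchange is then just Definition 2, applied to one symbol at a time.

The tools have precedents. Comparing two optima through their coordinatewise minimum and maximum is the method of Topkis [12]. Lattice arguments have been applied to interval search [8] and to interval partitions [11], and [2, Lemma 4.3] performs this exchange on two paths whose weights are assumed to be Monge. Passing symbols to a nearer codeword is the usual step in proving the Monge property of cell distortions; see [5, Lemma 4]. Centres and boundaries both appear as variables in the location algorithms of Hassin and Tamir [7]. Our contribution is to perform one exchange on the boundaries and codewords of all stages together.

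The bounds are those of [3], and so in essence are the algorithms. Their window search goes back to Knuth [10] and was used for trees of bounded depth by Itai [9]; see [1] for its relation to matrix searching and [6] for a related use of the Monge property with limited space. None of the cited results is assumed below.

Section 2 states the theorem and Section 3 sets up the recursion. Section 4 contains the exchange argument and the time bound. Sections 5 and 6 deal with space and preprocessing. Sections 7 and 8 derive the two further results of [3].

## 2 Problem Formulation

Let $W(j)\ge0$ be the weight of the stage that uses $j$ bits, $1\le j\le r$, and put $W(0)=0$.

**Problem 1.** Among the MRQs of $r$ stages with convex codecells, find one that minimizes
$$\sum_{|u|\le r}W(|u|)\sum_{x_i\in C_u}p_i\,d(x_i,y_u).$$

This includes designs that use only some of the rates $1,\dots,r$. Give the skipped rates weight zero, and number the subcells of each cell from left to right, so that the cells at the skipped rates are convex as well.

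For $0\le a\le b\le N$, let $(a,b]$ denote the cell $\{x_i:a<i\le b\}$. Define
$$S(t,y)=\sum_{i=1}^{t}p_i\,d(x_i,y),\qquad \Delta(a,y,b)=S(b,y)-S(a,y),\qquad D(a,b]=\min_{y\in\mathcal B}\Delta(a,y,b). \tag{1}$$
Thus $\Delta(a,y,b)$ is the distortion of the cell $(a,b]$ with codeword $y$.

We count costs as in [3]. An arithmetic operation, a comparison or an evaluation of $d$ takes unit time. A number occupies one word, and bounds in bits charge $O(\log N)$ bits per word.

**Theorem 1** (Dumitrescu and Wu [3]). *Let $d$ be monotone.*

*(a) All values $D(a,b]$, with codewords attaining them, can be computed in $O(MN)$ time and $O(MN)$ words.*

*(b) Given constant-time access to these, Problem 1 can be solved in $O(rN^2)$ time using $O(N^2)$ words and $O(rN^2)$ further bits, which is $O(N^2\log N)$ bits in all.*

*In particular, if $M=O(N)$, the bounds in (b) cover the whole design.*

## 3 Optimal MRQ Design

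Put $x_0=x_1$ and $x_{N+1}=x_N$. Call a triple $(a,y,b)$ with $y\in\mathcal B$ *admissible* if
$$0\le a\le b\le N\qquad\text{and}\qquad x_a\le y\le x_{b+1}. \tag{2}$$
The minimum in (1) is always attained by an admissible triple. If $a<b$, moving $y$ to the nearest point of $[x_{a+1},x_b]$ keeps it in $\mathcal B$ and increases no symbol's distortion. If $a=b$, take $y=x_{a+1}$. Let $\mu(a,b]$ be the largest admissible codeword that attains $D(a,b]$.

A *$k$-tree on $(a,b]$* assigns an admissible triple $(a_u,y_u,b_u)$ to each word $u$ with $|u|\le k$, so that $a_\varepsilon=a$, $b_\varepsilon=b$ and
$$a_{u0}=a_u,\qquad b_{u0}=a_{u1},\qquad b_{u1}=b_u\qquad(|u|<k). \tag{3}$$
For $k\ge1$, its *split* is the boundary between the two children of the root. Given weights $w_0,\dots,w_k\ge0$, a $k$-tree $T$ has cost
$$c(T)=\sum_{|u|\le k}w_{|u|}\,\Delta(a_u,y_u,b_u).$$

Let $F_k(a,b]$ be the least cost of a $k$-tree on $(a,b]$ for the weights $w_j=W(r-k+j)$. Interchanging the two subtrees below a node of an MRQ does not change its distortion, so we may assume that $C_{u0}$ always precedes $C_{u1}$. Problem 1 therefore asks for an $r$-tree on $(0,N]$ of cost $F_r(0,N]$.

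**Proposition 1.** *We have $F_0(a,b]=W(r)D(a,b]$, and for $1\le k\le r$,*
$$F_k(a,b]=W(r-k)D(a,b]+\min_{a\le\xi\le b}\{F_{k-1}(a,\xi]+F_{k-1}(\xi,b]\}. \tag{4}$$
*The minimizers $\xi$ are exactly the splits of the optimal $k$-trees on $(a,b]$.*

**Proof.** Once the split is fixed, the root codeword and the two subtrees can be chosen independently. □

Let $\xi_k(a,b]$ be the largest minimizer in (4).

**Algorithm 1.**

*Step 1.* Form $F_0$. For $k=1,\dots,r$, compute the tables $F_k$ and $\xi_k$.

*Step 2.* Start from the cell $(0,N]$. For $k=r,\dots,1$, cut each current cell $(a,b]$ at $\xi_k(a,b]$. Give each cell so obtained an optimal codeword.

If distinct codewords are wanted within a stage, move the codeword of each nonempty cell into the range of that cell as above, and give unused elements of $\mathcal B$ to the empty cells.

## 4 Complexity Reduction by Monotonicity

Trying every $\xi$ in (4) takes $O(rN^3)$ time in total. The following fact narrows the search.

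**Proposition 2.** *Let $d$ be monotone. If $(a,b]$ and $(a',b']$ are cells with $a\le a'$ and $b\le b'$, then*
$$\mu(a,b]\le\mu(a',b']\qquad\text{and}\qquad \xi_k(a,b]\le\xi_k(a',b']\quad(1\le k\le r).$$

Write $\wedge$ for minimum and $\vee$ for maximum. Given two $k$-trees $T$ and $T'$, we *sort* them by applying these operations to each of the three entries at every node. Call the results $T\wedge T'$ and $T\vee T'$.

**Lemma 1.** *Let $d$ be monotone. For any two $k$-trees $T,T'$ and any nonnegative weights, $T\wedge T'$ and $T\vee T'$ are $k$-trees, and*
$$c(T\wedge T')+c(T\vee T')\le c(T)+c(T').$$

**Proof.** Conditions (2) and (3) survive taking minima or maxima, since $x_i$ is nondecreasing in $i$.

It suffices to compare the distortions at one node. Name its two triples $(a,y,b)$ and $(a',y',b')$ so that $y\le y'$. After sorting they are
$$(a\wedge a',\,y,\,b\wedge b')\qquad\text{and}\qquad(a\vee a',\,y',\,b\vee b').$$
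So the two codewords trade left ends if $a'<a$, and trade right ends if $b'<b$. By (1), the total distortion changes by
$$\sum_{a'<i\le a}p_i\,\bigl(d(x_i,y)-d(x_i,y')\bigr)\;+\;\sum_{b'<i\le b}p_i\,\bigl(d(x_i,y')-d(x_i,y)\bigr),$$
where an empty sum is zero. In the first sum $x_i\le x_a\le y\le y'$. In the second, $x_i\ge x_{b'+1}\ge y'\ge y$. By Definition 2, no term is positive. □

**Proof of Proposition 2.** Let $T$ and $T'$ be optimal $k$-trees on $(a,b]$ and $(a',b']$. Then $T\wedge T'$ is a tree on $(a,b]$, so it costs at least $c(T)$. By Lemma 1, the tree $T\vee T'$ on $(a',b']$ costs at most $c(T')$. It is therefore optimal, and each of its entries is at least the corresponding entry of $T$.

Choosing $T$ with split $\xi_k(a,b]$ gives the claim for $\xi_k$. Choosing $k=0$, $w_0=1$ and $T$ with codeword $\mu(a,b]$ gives the claim for $\mu$. □

Let $z$ stand for either $\xi_k$ or $\mu$. Its values lie in an ordered set $Z$, which is $\{0,\dots,N\}$ or $\mathcal B$ respectively. On empty cells, $\xi_k(a,a]=a$ and $\mu(a,a]=x_{a+1}$, and the distortions are zero. For $a<b$, Proposition 2 gives
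$$z(a,b-1]\le z(a,b]\le z(a+1,b]. \tag{5}$$
Every element of $Z$ in this window is a legal choice for $(a,b]$. So one procedure computes either table.

**Algorithm 2.** For $n=1,\dots,N$, and for each cell $(a,b]$ with $b-a=n$, evaluate the objective, (4) or (1), at the elements of $Z$ in the window (5). Record the minimum and the largest minimizer $z(a,b]$.

For fixed $n$, the window of $(a,b]$ ends at $z(a+1,b]$, exactly where the window of $(a+1,b+1]$ begins. These windows thus contain at most $|Z|+N$ candidates together. Hence Algorithm 2 makes
$$O\bigl(N(|Z|+N)\bigr) \tag{6}$$
evaluations. For $z=\xi_k$, each takes constant time once $F_{k-1}$ is known. Step 1 of Algorithm 1 therefore takes $O(rN^2)$ time.

## 5 Space Complexity

Round $k$ of Step 1 needs only $F_{k-1}$, $F_k$ and $\xi_k$, which occupy $O(N^2)$ words. We keep the finished tables $\xi_k$ for Step 2 in unary form, a variant of the encoding in [3].

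For fixed $k$ and $a$, the numbers $b+\xi_k(a,b]$, $b=a,\dots,N$, increase strictly by Proposition 2. Mark them in an array of $2N+1$ bits. All these arrays together use $O(rN^2)$ bits.

To retrieve $\xi_k(a,b]$, scan from position $2a$ to the $(b-a+1)$-th mark and subtract $b$ from its position. This mark is at position at most $2b$, so the scan takes $O(b-a+1)$ time. Each stage has at most $N$ cells, of total length $N$, so Step 2 takes $O(rN)$ time. Since $r\le\log_2N$, Theorem 1(b) follows. □

## 6 The Preprocessing Step

Tabulate $S$ by running sums, in $O(MN)$ time and words. Each $\Delta(a,y,b)$ is then one subtraction. Run Algorithm 2 with $z=\mu$. By (6), and since $N\le M$, it finds all $D(a,b]$ and $\mu(a,b]$ in $O(MN)$ time. This proves Theorem 1(a). □

## 7 Optimal MRQ for an Exponential Source

Suppose that $x_i=\alpha+i\delta$ with $\delta>0$, that $p_i$ is proportional to $e^{\lambda i}$, and that $\mathcal B=\{\alpha+j\delta/m:1\le j\le M\}\supseteq\mathcal A$ for a positive integer $m$. Suppose also that $d(x,y)=f(|x-y|)$ with $f$ nondecreasing. As in [3], the bound below does not include the preprocessing.

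**Proposition 3** ([3]). *Under these assumptions, given the values $D(0,n]$ for $1\le n\le N$, the codecells of a solution to Problem 1 can be found in $O(rN)$ time and $O(N\log N)$ bits.*

**Proof.** Translation by $a\delta$ maps $(0,n]$ onto $(a,a+n]$, and maps $\mathcal B\cap[x_1,x_n]$ onto $\mathcal B\cap[x_{a+1},x_{a+n}]$. It preserves distances and multiplies probabilities by $e^{\lambda a}$. Hence $D(a,a+n]=e^{\lambda a}D(0,n]$. With optimal codewords, the cost of a tree is a weighted sum of values of $D$, so
$$F_k(a,a+n]=e^{\lambda a}F_k(0,n],\qquad \xi_k(a,a+n]=a+\xi_k(0,n].$$

Only the row $a=0$ of each table is therefore needed, together with the powers $e^{\lambda a}$. The window (5) for $(0,n]$ consists of $\xi_k(0,n-1]$ and $\xi_k(0,n-1]+1$. Each round takes $O(N)$ time and words, and leaves one array of $2N+1$ bits. Step 2 takes $O(rN)$ time as in Section 5. □

## 8 Generalization to a Graph Problem

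Consider $r$ acyclic graphs on the vertices $0,\dots,N$, where $r\ge1$ is now arbitrary. In graph $j$, the edge from $a$ to $b>a$ has weight $\omega_j(a,b)$, which is infinite if the edge is absent. Put $\omega_j(a,a)=0$.

A *bifurcate embedded path* is a sequence of paths $P_1,\dots,P_r$ from $0$ to $N$. The path $P_1$ has at most two edges, and $P_{j+1}$ arises from $P_j$ by keeping each edge or subdividing it once. Its weight is $\sum_j\omega_j(P_j)$.

**Proposition 4** ([3]). *A bifurcate embedded path of minimum weight can be found in $O(rN^3)$ time. The time is $O(rN^2)$ if all weights are finite and, for every $j$,*
$$\omega_j(a,b')+\omega_j(a',b)\le\omega_j(a,b)+\omega_j(a',b')\qquad(a<a'\le b'<b). \tag{7}$$

**Proof.** Such paths are represented by $r$-trees without codewords, whose nonempty cells at depth $j$ are the edges of $P_j$. Proposition 1 holds with $W(j)D$ replaced by $\omega_j$, where $\omega_0=0$. Algorithm 1, with empty cells discarded in Step 2, gives the first bound.

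When two such trees are sorted, the pair of intervals at a node is unchanged unless one is strictly nested in the other, say $a<a'\le b'<b$. In that case the pair becomes $(a,b']$ and $(a',b]$, and by (7) its weight does not increase. So Lemma 1 holds here too. The proof of Proposition 2 for $\xi_k$ and the count (6) apply unchanged. □

## 9 Conclusion

For convex codecells and monotone distortion, the $O(rN^2)$ design theorem rests on one fact: sorting the boundaries and codewords of two quantizers does not increase their total distortion. Applied to two optimal trees, it confines each optimal split to a window. Applied to two single cells, it does the same for each optimal codeword. The time bounds follow because these windows lie end to end.
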